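# The Shape of Submodular Pareto Frontiers and the Number of Restarts Needed to Trace Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility–cost curves are used to choose budgets in team formation, recommendation and influence maximization. Vombatkere and Terzi recently proposed computing these curves as $(\alpha_1,\alpha_2)$-approximate Pareto frontiers of a monotone submodular utility. Their summarization method treats the frontier as a curve of diminishing returns, although the frontier need not be concave and its solutions need not be nested.

In this paper, we ask which curves are Pareto frontiers, and how often a solution must be abandoned in order to follow one. For cardinality cost, we show that a nondecreasing sequence $g$ with $g(0)=0$ is a frontier if and only if
$$\frac{g(k)-g(a)}{k-a}\ \ge\ \frac{g(b)-g(a)}{b}\qquad\text{for all }0\le a<k<b.$$
We then determine, with the exact leading constant, how many restarts and how many nested chains an approximate frontier needs as $(\alpha_1,\alpha_2)\to(1,1)$. For example, a $(1-\varepsilon,1)$-approximate frontier on $n$ items needs $(0.2823\ldots+o(1))\,\varepsilon^{-1}\ln n$ restarts for large $n$. It needs $(0.2823\ldots+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$ chains, independently of $n$. Given the exact frontier, a polynomial-time algorithm attains both bounds.

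## 1 Introduction

A planner who hires experts, places recommendations or seeds a network rarely knows the final budget in advance. Vombatkere and Terzi [15] therefore study the whole tradeoff between a monotone submodular utility $f$ and a cost $c$. They compute approximate Pareto frontiers for the `Cardinality`, `Linear` and `Diameter` costs, and compress them with `ParetoSummary`.

Two features of their approach raise questions. First, the analysis of `ParetoSummary` rests on the fact that $g(k)/k$ is nonincreasing, where $g(k)=\max_{|S|\le k}f(S)$. What else is true of $g$? Second, their main algorithms return prefixes of orderings: one ordering for `Cardinality`, one per seed in `ParetoGreedy`, and one per center in `C-Greedy-Diam`. Along one ordering, a larger budget never forces the planner to give up an item. How many orderings does an accurate frontier need, and how often must the planner switch between them?

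In this paper, we answer both questions for `Cardinality`. The frontiers are exactly the nondecreasing sequences that satisfy the three-point inequality for concavity, with one denominator $b-a$ replaced by $b$. Weighted coverage functions realize all of them (Proposition 1).

For the second question, write $\alpha_1=e^{-\varepsilon}$, $\alpha_2=e^{\delta}$, $\eta=\varepsilon+\delta$ and $\theta=\varepsilon/\eta$. Asymptotically, the worst case needs $\kappa(\theta)\,\eta^{-1}\ln n$ restarts and $\kappa(\theta)\,\eta^{-1}\ln\eta^{-1}$ chains, for an explicit function $\kappa$ (Proposition 3). The characterization supplies both the hard instances and the curve that our algorithm follows. We also find the number of chains for `Linear` cost, show that it is unbounded for `Diameter` cost, and give the best guarantee obtainable from two consecutive summary points.

## 2 Related Work

**Approximate Pareto Frontiers.** Papadimitriou and Yannakakis [12] introduced approximate Pareto sets. Later work minimizes their size by sweeping along the curve [7, 14]. Our algorithm is also a sweep, but it counts chains instead of points. For submodular utilities, greedy prefixes give a $(1-1/e,1)$-approximate frontier [11, 15], and a better factor is NP-hard to achieve [8].

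**The Shape of the Frontier.** The necessity of our inequality is folklore. It is inequality (1) of Badanidiyuru, Dobzinski and Oren [2], who use it to recover $8/9$ of the concave envelope. Rubinstein and Zhao [13] construct hard instances with prescribed concave frontiers. We know of no earlier proof that the inequality is sufficient.

**Nested Solutions.** Incremental maximization [4] asks for a single chain. For monotone submodular functions, Bienkowski et al. [6] show that one chain can achieve $\alpha_1=1/1.373$ and cannot always exceed $4/5$. We borrow their rule for choosing which optimal solution to grow towards. Our block instances generalize their rows-and-columns example; they also use a high-dimensional rectangle instance to analyze their algorithm. Consistent maximization [3] limits changes when the ground set grows and the budget is fixed.

**Contract Scheduling.** Running geometrically growing jobs in round-robin order on $r$ processors is optimal for contract scheduling [5, 10]. Applied to optimal solutions, this gives $(1+o(1))\,\eta^{-1}\ln\eta^{-1}$ chains, the best bound that we can derive from earlier work. We reuse the round-robin idea. Our results show that its constant $1$ is optimal at $\theta=0$ and can be improved for every $\theta>0$, and they give the optimal constant.

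## 3 Preliminaries

Let $V$ have $n$ items, and let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$.

**Cost Functions.** The `Cardinality` cost of $S$ is $|S|$. The `Linear` cost is a sum of nonnegative item weights. The `Diameter` cost is the largest distance between two items of $S$ in a given metric. The cost is `Cardinality` except in Section 5.3.

**Pareto Frontiers.** The *frontier* of $f$ is the sequence $g_f(k)=\max_{|S|\le k}f(S)$. Following [15], a family is an *$(\alpha_1,\alpha_2)$-approximate Pareto frontier* if for every set $T$ it contains a set $S$ with $f(S)\ge\alpha_1f(T)$ and $c(S)\le\alpha_2c(T)$.

**Greedy Primitive.** The *greedy order of $T$ given $A$* repeatedly adds to $A$ the remaining item of $T$ with the largest marginal gain.

**Lemma 1** (folklore; see [2, 6]). *Let $|T|\le b$ and let $0\le t\le b$ be an integer. Adding to $A$ the first $t$ items of this order (all of them, if there are fewer) gives utility at least $(1-t/b)f(A)+(t/b)f(T)$.*

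*Proof.* There are at most $b$ gains. They are nonnegative and nonincreasing, and their sum is $f(A\cup T)-f(A)\ge f(T)-f(A)$. ∎

**Block Instances.** Take integers $0=k_0<k_1<\dots<k_m$ and values $0=v_0\le v_1\le\dots\le v_m$. The ground set consists of disjoint blocks $V_i$ of sizes $k_i$. Draw $\xi_i\in V_i$ uniformly and independently, and set
$$f(S)=\mathbb E\,\max\{v_i:\xi_i\in S\},\qquad \max\emptyset=0.$$
This is a weighted coverage function. Indeed, for each $j$ and each outcome $\xi$, create a skill of weight $(v_j-v_{j-1})/\prod_ik_i$ that is held by $\xi_j,\dots,\xi_m$. With $x_i=|S\cap V_i|/k_i$, we have
$$f(S)=F(x)=\sum_{j=1}^m(v_j-v_{j-1})\Big(1-\prod_{i\ge j}(1-x_i)\Big).$$

**Lemma 2** (pipage argument [1]). *For any linear function $\ell$, the maximum of $F-\ell$ over $\{x\in[0,1]^m:\sum_ik_ix_i\le B\}$ is attained at a point with at most one fractional coordinate.*

*Proof.* Suppose that $x_i$ and $x_j$ are fractional. Since $F$ is multilinear and $\partial_i\partial_jF\le0$, the objective is convex in the direction $e_i/k_i-e_j/k_j$. One end of the feasible segment is at least as good and has fewer fractional coordinates. ∎

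## 4 The Shape and Tracing Problems

### 4.1 Problem Definition

**Problem 1 (Shape).** Given points $(k_i,v_i)$, decide whether some monotone submodular $f$, on any finite ground set, has $g_f(k_i)=v_i$ for all $i$.

**Definition 1.** An *$(\alpha_1,\alpha_2)$-trace* is a sequence $S_1,\dots,S_n$ with $f(S_k)\ge\alpha_1g_f(k)$ and $|S_k|\le\alpha_2k$. A *restart* is an index $k$ with $S_k\not\subseteq S_{k+1}$. The *width* of a family of sets is the least number of chains, under inclusion, that cover it.

Every trace, together with $\emptyset$, is an approximate Pareto frontier. Conversely, every approximate Pareto frontier contains a trace.

**Problem 2 (Tracing).** Find the least number of restarts of a trace, and the least width of an approximate Pareto frontier, in the worst case.

### 4.2 The Shape of the Frontier

**Proposition 1.** *Let $0=k_0<k_1<\dots<k_m$ be integers and let $v_0=0$. The points $(k_i,v_i)$ lie on the frontier of a monotone submodular function if and only if $v$ is nondecreasing and*
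$$\frac{v_l-v_i}{k_l-k_i}\ \ge\ \frac{v_j-v_i}{k_j}\qquad\text{for all }0\le i<l<j\le m.\tag{1}$$
*In that case they lie on the frontier of their block instance.*

*Proof.* For necessity, apply Lemma 1 to optimal sets for the budgets $k_i$ and $k_j$, with $t=k_l-k_i$.

For sufficiency, we compute the frontier $g$ of the block instance for any nondecreasing $v$. Consider a point $x$ with at most one fractional coordinate, and let $i$ be its last full block ($i=0$ if there is none). If the fractional coordinate is some $j>i$, then $F(x)=v_i+x_j(v_j-v_i)$. Otherwise $F(x)=v_i$. By Lemma 2,
$$g(k)=\max_{i<j,\ k_i\le k}\Big\{v_i+\min\Big(1,\frac{k-k_i}{k_j}\Big)(v_j-v_i)\Big\},\tag{2}$$
since each term is attained by $V_i$ together with part of $V_j$.

Now take $k=k_l$. The term with $i=0$ and $j=l$ equals $v_l$. Terms with $j\le l$ or $i=l$ are at most $v_l$. The remaining terms are at most $v_l$ by (1). ∎

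Taking $k_i=i$ gives the statement in the abstract. The resulting instance for the budgets $1,\dots,K$ has $K(K+1)/2$ items, and this order cannot be improved.

**Proposition 2.** *Some frontier on the budgets $1,\dots,K$ is realized only by instances with at least $(K^2-1)/4$ items.*

*Proof.* Let $g(k)=k(1-\zeta\lceil k/2\rceil)$ with $\zeta>0$ small. Condition (1) holds for $i=0$ because $g(k)/k$ is nonincreasing. It holds for $i\ge1$ because it is strict at $\zeta=0$.

Let $O$ be optimal for the budget $2j$, and let $\sigma_j=1-\zeta j$. Since $g$ is strictly increasing, $|O|=2j$. Removing any item loses at least $g(2j)-g(2j-1)=\sigma_j$. By submodularity, every marginal gain in every ordering of $O$ is at least $\sigma_j$. These gains sum to $2j\sigma_j$, so every item of $O$ has singleton utility exactly $\sigma_j$. Hence the optimal sets for different even budgets are disjoint, and their sizes sum to at least $(K^2-1)/4$. ∎

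*Discussion.* Proposition 1 shows that a set of points lies on a frontier whenever every three of them do. Frontiers are closed under averaging, and also under pointwise minimum, although submodular functions are not. Finally, Lemma 1 shows that (2) is the lowest frontier that passes on or above the given points.

## 5 Tracing Approximate Pareto Frontiers

Recall that $\alpha_1=e^{-\varepsilon}$, $\alpha_2=e^\delta$, $\eta=\varepsilon+\delta$ and $\theta=\varepsilon/\eta$. Write $\bar\theta=1-\theta$. For $0<p<1$, define
$$q=q(p)=\max_{z>0}\frac{z^p-1}{z}=p(1-p)^{(1-p)/p},\qquad \Gamma(p)=\frac{p-q}{\theta+\bar\theta q},$$
and let
$$\kappa(\theta)=\sup_{0<p<1}\min\{1-p,\ \Gamma(p)\}.$$

**Proposition 3 (main result).** *Fix $\theta\in[0,1]$ and let $\eta\to0$.*

*(a) In the worst case over all instances, the least width of an $(\alpha_1,\alpha_2)$-approximate Pareto frontier is $(\kappa(\theta)+o(1))\,\eta^{-1}\ln\eta^{-1}$.*

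*(b) In the worst case over instances with $n$ items, the least number of restarts of an $(\alpha_1,\alpha_2)$-trace is $(\kappa(\theta)+o(1))\,\eta^{-1}\ln n\pm O_\eta(1)$.*

*One trace meets both upper bounds. The lower bounds hold for weighted coverage functions.*

| Slack | $\delta=0$ | $\delta=\varepsilon$ | $\delta=2\varepsilon$ | $\varepsilon=0$ |
|---|---|---|---|---|
| $\theta$ | $1$ | $1/2$ | $1/3$ | $0$ |
| $\kappa(\theta)$ | $\approx0.2823$ | $\approx0.4135$ | $1/2$ | $1$ |

For intuition, consider the curve $B^p$ on a logarithmic scale. Shrinking an optimal solution loses ground against the curve at rate $1-p$, with slack $\varepsilon+\delta$ available. Growing it loses ground at rate $p-q$, with slack $\varepsilon+q\delta$ available. This explains the two terms of $\kappa$. The main task is to prove that no other frontier is worse.

### 5.1 Algorithm for `Cardinality`

The input is any family of solutions that contains a set of positive utility. We Pareto-prune it, and let $(k_i,v_i)$ be the resulting sizes and utilities, with $K=k_m$. Let $g$ be the curve (2), interpolated linearly between integers. For each $k\le K$, Lemma 1 yields a set $O_k$ with $|O_k|\le k$ and $f(O_k)\ge g(k)$. If the input is an $(\alpha,1)$-approximate frontier, then $g\ge\alpha g_f$.

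For real $B\ge1$, define
$$\mu(B)=\max_{j\ge1}\frac{g(j)-g(B)}{j}.$$
Since $g$ is piecewise linear, the maximum over real $j$ is attained at an integer. For an integer $a\le K$, let $j(a)$ be such a maximizer. If $\mu(a)>0$, then $j(a)>a$. Define
$$h_a(B)=\begin{cases}Bg(a)/a,&B\le a,\\ g(a)+\mu(a)(\min\{B,2a\}-a),&B\ge a.\end{cases}$$

List $O_a$ in greedy order. If $\mu(a)>0$, follow it by $O_{j(a)}$ in greedy order given $O_a$. Let $P_a(B)$ consist of the first $\lceil B\rceil$ items of this list, or all of them if there are fewer. By Lemma 1, $f(P_a(B))\ge h_a(B)$.

The curve $g$ is itself the frontier of a block instance. Applying Lemma 1 to that instance gives the following facts.

- **(F1)** The function $g$ is nondecreasing, and $g(B)/B$ is nonincreasing.
- **(F2)** The function $\mu$ is nonincreasing, and $0\le\mu(B)\le g(B)/B$. Moreover, $g'\ge\mu$ at non-integer points.
- **(F3)** For each integer $a$, we have $g\ge h_a$ on $[a,2a]$.

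> **Algorithm 1: `ParetoTrace`**$(\varepsilon,\delta)$
>
> Set $b_1=1$. For $i=1,2,\dots$, while $b_i\le K$:
> 1. Let $a_i$ be the largest integer $a\le K$ with $g(a)/a\ge e^{-\eta}g(b_i)/b_i$.
> 2. Let $b_{i+1}$ be the least integer $b\in(a_i,K]$ with $h_{a_i}(e^\delta b)<e^{-\varepsilon}g(b)$, or $K+1$ if there is none.
> 3. For $b_i\le k<b_{i+1}$, output $G_k=P_{a_i}(e^\delta k)$.

We call the interval $[b_i,b_{i+1})$ *phase $i$*. The sets of one phase are nested, and
$$|G_k|\le\lceil e^\delta k\rceil,\qquad f(G_k)\ge e^{-\varepsilon}g(k).\tag{3}$$
For $k>a_i$, the utility bound holds by Step 2. For $k\le a_i\le e^\delta k$, it holds because $f(G_k)\ge g(a_i)$. For $e^\delta k<a_i$, it holds because $e^\delta k\,g(a_i)/a_i\ge e^{-\varepsilon}k\,g(b_i)/b_i\ge e^{-\varepsilon}g(k)$.

To count the phases we use the following lemma, proved in Appendix A.

**Lemma 3.** *Fix $\theta\in(0,1]$, let $\kappa=\kappa(\theta)$, and let $0<\eta\le1$. Let $Q:[0,\infty)\to[0,1]$ be measurable and let $M$ be nondecreasing. Suppose that for all $t\ge0$ and $H>0$, the quantities $D=\int_t^{t+H}Q$ and $I=M(t+H)-M(t)$ satisfy*
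$$Q(t)\ge e^{-H}\big(e^{D+I}-e^{\bar\theta I}\big),\qquad D+2I\le H+2\eta.\tag{4}$$
*Then for all $t_0\le t_1$, with constants that depend only on $\theta$,*
$$M(t_1)-M(t_0)\le\Big(\frac{\kappa}{1+\bar\theta\kappa}+O(\eta)\Big)(t_1-t_0)+O(1).$$

**Proposition 4.** *For fixed $\theta$ and small $\eta$, at most $(\kappa(\theta)/\eta+O(1))L+O(1/\eta)$ phases start in any interval $[B,e^LB]$ with $B\ge1$.*

*Proof.* Use the logarithmic coordinates
$$y(s)=\ln g(e^s),\qquad X(s)=s-y(s),\qquad Q(s)=\frac{e^s\mu(e^s)}{g(e^s)}.$$
By (F1) and (F2), $0\le Q\le y'\le1$ almost everywhere. In particular, $X$ is nondecreasing. By Step 1, every phase except the last satisfies
$$X(\ln b_{i+1})-X(\ln b_i)>\eta.\tag{5}$$
Since $X'\le1$, at most $1+L/\eta$ phases start in the interval. This settles $\theta=0$, so assume $\theta>0$.

Call a non-final phase *short* if $e^\delta b_{i+1}\le2a_i$. Any other non-final phase has $b_{i+1}>\frac32b_i$, so the interval contains only $O(L)$ of those.

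Consider a short phase. Write $a=a_i$, $b=b_{i+1}$, $h=h_a$ and $\bar Q=\mu(a)b/h(b)$. Since $a\mu(a)\le g(a)$, we have $\bar Q\le1$, and $B/h(B)$ is nondecreasing on $[a,b]$. On this range, (F2) and (F3) give $\mu(B)/g(B)\le\mu(a)/h(B)$. Therefore $Q\le\bar Q$ on $[\ln a,\ln b]$, and
$$\int_{\ln a}^{\ln b}(y'-Q)\,ds\ \ge\ \ln\frac{g(b)}{h(b)}\ >\ \varepsilon+\ln\frac{h(e^\delta b)}{h(b)}\ =\ \varepsilon+\ln\big(1+\bar Q(e^\delta-1)\big)\ \ge\ \eta(\theta+\bar\theta\bar Q).$$
The strict inequality is Step 2, and the last one is convexity of the exponential.

On $[\ln a,\ln b]$, let $\nu$ be the multiple of $y'-Q$ that has integral $\eta$. Do this for every short phase, and set $\nu=0$ elsewhere. Then, almost everywhere,
$$y'\ge\theta\nu+Q\,(1+\bar\theta\nu).\tag{6}$$
Let $M(s)=\int_0^s\nu$. An interval meets at most two phases without containing them. Hence (5) shows that increments over any interval satisfy
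$$\Delta M\le\Delta X+2\eta.\tag{7}$$

Now reparametrize by $t=s+\bar\theta M(s)$. On a $t$-interval of length $H$, with $D$ and $I$ as in Lemma 3, we have $\Delta s=H-\bar\theta I$. By (6), we also have $\Delta y\ge D+\theta I$. The definition of $\mu$ gives $Q\ge e^{-\Delta s}(e^{\Delta y}-1)$ at the left endpoint, which implies the first inequality of (4). The second follows from (7).

Apply Lemma 3 with $t_1-t_0=L+\bar\theta\Delta M$. Rearranging gives $\Delta M\le(\kappa+O(\eta))L+O(1)$. Each short phase contained in the interval contributes $\eta$ to $\Delta M$, and the claim follows. ∎

**Merging Phases.** It remains to remove the rounding in (3) and to join distant phases into common chains.

*Proof of the upper bounds in Proposition 3.* Let $\zeta=(\ln\eta^{-1})^{-1/2}$, $\omega=\zeta\eta$ and $R=1+8/\omega$. Run `ParetoTrace` with parameters $(1-\zeta)\varepsilon$ and $(1-\zeta)\delta$, which leaves $\theta$ unchanged.

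Let $r-1$ be the largest number of phases that start in an interval $[B,RB]$. By Proposition 4,
$$r\le(\kappa(\theta)+o(1))\,\eta^{-1}\ln\eta^{-1}.$$
Let $U_i$ be the last set of phase $i$, so that $|U_i|\le2b_{i+1}$. Define $W_i=U_{i-r}\cup U_{i-2r}\cup\cdots$. The choice of $r$ gives $b_{i-jr+1}<R^{-j}b_i$, and hence
$$|W_i|\le\frac{2b_i}{R-1}=\frac{\omega b_i}{4}.$$

For $k\le\min\{K,12/\omega\}$, set $S_k=O_k$. For $12/\omega<k\le K$, let $k'=\lceil e^{-\zeta\varepsilon}k\rceil$ lie in phase $i$, and set $S_k=G_{k'}\cup W_i$. For $k>K$, set $S_k=S_K$.

In the middle range, (3) and (F1) give $f(S_k)\ge e^{-\varepsilon}g(k)$ and
$$|S_k|\le e^{\delta-\omega}k+3+\omega k/4\le e^{\delta-\omega}k+\omega k/2\le e^\delta k.$$
Phases that agree modulo $r$ form one chain, so the width is at most $r+12/\omega$. Restarts occur only for $k\le12/\omega$ and between phases. Proposition 4 with $L=\ln n$ bounds their number. With the exact frontier as input, $g=g_f$, and both upper bounds follow. ∎

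*Discussion.* The construction runs in polynomial time. It converts any $(\alpha,1)$-approximate frontier into an $(\alpha\alpha_1,\alpha_2)$-approximate frontier with the same bounds on width and restarts. It does not avoid the hardness of computing a good input frontier [8].

### 5.2 A Matching Lower Bound

Fix $p\in(0,1)$ and $0<\kappa'<\min\{1-p,\Gamma(p)\}$. Constants in this section may depend on $p$, $\kappa'$ and $\theta$. Put $d=\eta/\kappa'$. Then
$$(1-p)d\ge\eta+\Omega(\eta),\qquad (p-q)d\ge\varepsilon+q\delta+\Omega(\eta).\tag{8}$$

Take the block instance with
$$k_1=\lceil d^{-2}\rceil,\qquad k_{i+1}=\lceil e^dk_i\rceil,\qquad v_i=k_i^p.$$
Thus $d\le\ln(k_{i+1}/k_i)\le d+d^2$. The next lemma, proved in Appendix B, says that a good solution for the budget $k_l$ must use a constant fraction of block $l$.

**Lemma 4.** *There is a constant $\sigma>0$ such that the following holds for small $\eta$, any number of blocks, and every $l$. If $\sum_ik_ix_i\le e^\delta k_l$ and $F(x)\ge e^{-\varepsilon}v_l$, then $x_l\ge\sigma$.*

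*Proof of the lower bounds in Proposition 3.* For a set $S$, let $Z=\max\{k_j:\xi_j\in S\}$, and let $I_j$ be the indicator of $\xi_j\in S$. For $i<l$, we have $Z\le\sum_jk_jI_j-k_iI_iI_l$. By Jensen's inequality,
$$f(S)=\mathbb E[Z^p]\le\big(|S|-k_ix_ix_l\big)^p.\tag{9}$$

Let $A_l$ be the solution that a trace uses for the budget $k_l$. Suppose that $A_i$ and $A_l$ are comparable under inclusion, where $i<l$. Let $A_j$ be the larger of the two. By Lemma 4, it has both $x_i\ge\sigma$ and $x_l\ge\sigma$. Then (9) gives
$$e^{-\varepsilon/p}k_j\le e^\delta k_j-\sigma^2k_i.$$
Hence $k_i\le O(\eta)\,k_l$, and therefore
$$l-i\ge\frac{\ln\eta^{-1}-O(1)}{d+d^2}.$$

So the first $(\kappa'-o(1))\,\eta^{-1}\ln\eta^{-1}$ sets $A_l$ are pairwise incomparable. This bounds the width, using only $\eta^{-O(1)}$ items.

There is also a restart between every two consecutive budgets $k_l$ and $k_{l+1}$. With $n$ items we can afford $(\ln n-O(\ln\eta^{-1}))/(d+d^2)$ blocks, giving the leftover items zero utility. This bounds the number of restarts. Finally, choose $p$ and $\kappa'$ so that $\kappa'$ approaches $\kappa(\theta)$. ∎

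### 5.3 `Linear` and `Diameter` Costs

For the other two costs, slack in the utility helps much less.

**Proposition 5.** *Fix $\alpha_1\in(0,1]$.*

*(a) For `Linear` cost and $\alpha_2=e^\delta$, the worst-case least width is $(1+o(1))\,\delta^{-1}\ln\delta^{-1}$ as $\delta\to0$. For $\alpha_2=1$, width $n$ can be necessary.*

*(b) For `Diameter` cost and any fixed $\alpha_2$, width $\Omega(\log n)$ can be necessary. If $\alpha_1=1$, width $\lfloor n/2\rfloor$ can be necessary.*

*Proof.* (a) The upper bound is the round-robin schedule of [5]. Let $\zeta=1/\ln\delta^{-1}$ and $d=(1-\zeta)\delta$. Let $r$ be the least integer with $1-e^{-rd}\ge e^{-\zeta\delta}$, so that $r=(1+o(1))\,\delta^{-1}\ln\delta^{-1}$. For $i\in\mathbb Z$, let $O_i$ be optimal for the budget $e^{id}$. The set $\bigcup_{j\ge0}O_{i-jr}$ costs at most $e^{id+\zeta\delta}$, so it serves every target with cost in $(e^{(i-1)d},e^{id}]$. Very negative $i$ serve the targets of cost zero. These sets form $r$ chains.

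For the lower bound, let $d=\delta+\delta^2$. Give item $i$ weight $e^{id}$ and additive utility $(1+1/\alpha_1)^i$. A solution that serves $\{i\}$ cannot afford a later item, and the earlier items have too little utility. So it contains $i$, and its other items cost at most $(e^\delta-1)e^{id}$. The solutions for $i<l$ are therefore incomparable unless $(l-i)d\ge\ln\frac1{e^\delta-1}$. If $\delta=0$, use $d=1$; then every singleton is needed.

(b) Form clusters $V_1,\dots,V_m$. Put distance $(2\alpha_2)^i$ between items of $V_i$, and distance $(2\alpha_2)^{m+1}$ between all other pairs. Leftover items have zero utility. A solution that serves $V_i$ is either a singleton or a subset of some $V_j$ with $j\le i$.

With unit additive utilities and $|V_i|=\lceil2/\alpha_1\rceil^i$, it must be a nonempty subset of $V_i$. If $\alpha_1=1$, take instead $|V_i|=2$ and utility $1+i/n$ per item; then it must be $V_i$. ∎

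In particular, the $n$ orderings used by `C-Greedy-Diam` [15] are optimal up to a factor of about two.

### 5.4 Summarizing the Pareto Frontier

`ParetoSummary` represents a budget interval of ratio $R$ by its left endpoint, and its guarantee loses a factor $R$ [15]. Using both endpoints and one greedy pass, the loss is only of order $\sqrt R$.

**Proposition 6.** *Let $a<b$ and $R=b/a$. Suppose that $A$ and $T$ are $\alpha$-optimal for the budgets $a$ and $b$. For each integer $k\in[a,b]$, one can efficiently find a subset of $A\cup T$ that is $\alpha\beta(R)$-optimal for the budget $k$, where*
$$\beta(R)=\frac{R+1}{2R}\quad(R\le3),\qquad \beta(R)=\frac{2}{1+\sqrt{R+1}}\quad(R\ge3).$$
*For no rational $R>1$ can $\beta(R)$ be increased.*

*Proof.* Rescale the axes so that $a=g_f(a)=1$. Put $v=g_f(b)$ and $z=\min\{k,v\}$, so that $g_f(k)\le z$. By Lemma 1, growing $A$ or taking a prefix of $T$ gives utility at least
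$$\alpha\max\Big\{1+\frac{(k-1)(v-1)}R,\ \frac{kv}R\Big\}\ \ge\ \alpha z\max\Big\{\frac{R+(z-1)^2}{Rz},\ \frac zR\Big\}.$$
In the last maximum, the first term is convex and is minimized at $z=\sqrt{R+1}$. The second is increasing, and it overtakes the first at $z=(R+1)/2$. So the maximum is smallest at $z^*=\min\{\sqrt{R+1},(R+1)/2\}$, where it equals $\beta(R)$.

For tightness, take a rational $z$ close to $z^*$. Use blocks of sizes $N,zN,RN$ and values $1,z,z$. These points satisfy (1), so the first and third blocks are optimal for their sizes. By (2), the best subset of their union with $zN$ items has utility $\max\{1+(z-1)^2/R,\ z^2/R\}$, while the optimum is $z$. ∎

## 6 Conclusion

We characterized the Pareto frontiers of monotone submodular utilities under cardinality cost by one family of three-point inequalities. We then found the asymptotically optimal number of restarts and chains for every fixed division of the slack between utility and cost. Power-law frontiers are the worst case for both measures.

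Our tracing bounds are sharp as the slack tends to zero. They do not determine the best ratio for a fixed number of chains, which is open even for one chain [6]. Our characterization also leaves the size of the ground set free. Proposition 2 shows that prescribing it adds further constraints, and we do not know how to describe them.

## Appendix A: Proof of Lemma 3

Averaging an inequality over sliding windows is a standard device in the oscillation theory of delay equations [9]. Here we need two versions of it, depending on whether the bound $\kappa\le1-p$ is tight.

**Parameters.** Since $\theta>0$, the function $\min\{1-p,\Gamma(p)\}$ is positive on $(0,1)$ and tends to $0$ at both ends. Let $p$ be a maximizer, and set
$$\bar p=1-p,\qquad \tau=\frac{\ln(1/\bar p)}p,\qquad \rho=e^{-\bar p\tau}=\bar p^{\,\bar p/p},\qquad H=\tau(1+\bar\theta\kappa),\qquad \lambda=1-\bar\theta\bar p>0.$$
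Then $q=p\rho$, $q'(p)=\tau\rho$ and $e^{-\tau}=\rho\bar p$.

We must have $\Gamma(p)\le\bar p$, since otherwise decreasing $p$ would increase the minimum. Thus $\kappa=\Gamma(p)$, and
$$\Gamma'(p)=\frac{1-\rho H}{\theta+\bar\theta q}.$$
Optimality of $p$ now gives $\rho H\le1$, and also that either $\rho H=1$ or $\kappa=\bar p$.

**Reduction.** Use this $H$ in (4), and replace $I$ by $I'=\max\{I-\eta,0\}$. The first inequality of (4) persists, because its right side is increasing in $I$. The second becomes $D+2I'\le H$; when $I'=0$, this holds because $Q\le1$.

Put $J(t)=I'-\kappa\tau$. It suffices to prove
$$\int_{t_0}^{t_1}J\le O(1).\tag{10}$$
Indeed, $I$ is bounded by (4), so $\int_{t_0}^{t_1}I\ge H\,(M(t_1)-M(t_0))-O(1)$. Also $I\le J+\kappa\tau+\eta$ and $\kappa\tau/H=\kappa/(1+\bar\theta\kappa)$.

We have $H-\bar\theta\kappa\tau=\tau$ and $qH+\theta\kappa\tau=p\tau$. Hence, writing $D=qH+u$,
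$$e^{-H}\big(e^{D+I'}-e^{\bar\theta I'}\big)=\rho\big(e^{u+J}-\bar p\,e^{\bar\theta J}\big).\tag{11}$$
We also use that every bounded $\psi$ satisfies
$$\int_{t_0}^{t_1}\Big(\psi(t)-\frac1H\int_t^{t+H}\psi\Big)dt=O(\|\psi\|_\infty).\tag{12}$$

**Case 1: $\rho H=1$.** We first show that $\lambda\ge\bar\theta$. From $\kappa=\Gamma(p)\le\bar p$ we obtain $(1+\bar\theta\kappa)(1-q)=\bar p+\kappa\le2\bar p$. Multiplying by $\tau\rho$ gives
$$1-q\le2\bar p\tau e^{-\bar p\tau}\le2/e<3/4.$$
Since $q$ is increasing and $q(1/2)=1/4$, we get $p>1/2$. Bernoulli's inequality then gives $\rho=(1-p)^{\bar p/p}\le p$, so $q\le p^2$. Therefore
$$\theta+\bar\theta q=\frac{p-q}\kappa\ge p,\qquad\text{and so}\qquad \bar\theta\le\frac{1-p}{1-q}\le\frac1{1+p}.$$
Thus $\bar\theta(1+\bar p)\le(2-p)/(1+p)\le1$, which is the claim.

Let $\phi=Q/\rho+\bar p$. Its logarithm is bounded, and its average over $[t,t+H]$ is $1+u$. Since $\lambda\ge\bar\theta$, for either sign of $J$ we have
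$$e^{\bar\theta J}-1\le\bar\theta Je^{\bar\theta J}\le\bar\theta Je^{\lambda J}.$$
Also, $e^{u+J}=e^{\lambda J}e^{u+\bar\theta\bar pJ}\ge e^{\lambda J}(1+u+\bar\theta\bar pJ)$. With (11), these give
$$\phi(t)\ \ge\ e^{u+J}-\bar p\,(e^{\bar\theta J}-1)\ \ge\ e^{\lambda J}(1+u).$$
By Jensen's inequality,
$$\lambda J(t)\le\ln\phi(t)-\frac1H\int_t^{t+H}\ln\phi.$$
Now (12) gives (10).

**Case 2: $\kappa=\bar p$.** Let $\tilde Q=\min\{Q,q\}$, and redefine $u=\int_t^{t+H}(\tilde Q-q)\le0$. Replacing $D$ by the smaller nonnegative number $qH+u$ preserves both inequalities. In this case $H=qH+2\kappa\tau$, so they read
$$Q(t)\ge\rho\big(e^{u+J}-\bar p\,e^{\bar\theta J}\big)\ge0,\qquad u+2J\le0.\tag{13}$$
In particular, $u+J\le-|J|$.

Let $E(z)=e^z-1-z$, which is nonnegative and is decreasing for $z\le0$. We claim that $E(u+J)\ge\bar p\,E(\bar\theta J)$. If $J\le0$, this follows from $u+J\le\bar\theta J\le0$. If $J>0$, then (13) gives $\bar p\,e^{\bar\theta J}\le e^{u+J}\le e^{-J}$. Taylor's theorem then yields
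$$E(u+J)\ge E(-J)\ge\tfrac12J^2e^{-J}\ge\tfrac12J^2\,\bar p\,e^{\bar\theta J}\ge\bar p\,E(\bar\theta J).$$

By the claim, $e^{u+J}-\bar p\,e^{\bar\theta J}\ge p+u+\lambda J$. Hence $Q(t)\ge q+\rho(u+\lambda J)$. Since $u+\lambda J\le0$, the same bound holds for $\tilde Q(t)$. Integrating and using (12),
$$\rho\lambda\int_{t_0}^{t_1}J\ \le\ (1-\rho H)\int_{t_0}^{t_1}(\tilde Q-q)+O(1)\ \le\ O(1).$$
This proves (10). ∎

## Appendix B: Proof of Lemma 4

Rescale so that $k_l=v_l=1$. We find constants $\gamma,C>0$ such that, whenever $\sum_ik_ix_i\le\alpha_2$,
$$F(x)\le1-\varepsilon-\gamma\eta+C\eta\,x_l.\tag{14}$$
Since $e^{-\varepsilon}\ge1-\varepsilon$, the lemma follows with $\sigma=\gamma/C$. By Lemma 2, we may assume that $x$ has at most one fractional coordinate.

If $x_l=1$, then Jensen's inequality gives $F(x)\le\alpha_2^p=1+O(\eta)$, and (14) holds for large $C$. So assume $x_l<1$. Since $d>\delta$, no later block is full.

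If no later block is used at all, then
$$F(x)\le(1-x_l)e^{-pd}+x_l\le e^{-pd}+pd\,x_l.$$
This implies (14), because $pd\ge\varepsilon+\Omega(\eta)$ by (8).

Otherwise $x_l=0$, and the fractional block has size $z\ge e^d$. Let $a\le e^{-d}$ be the size of the last full block, or $a=0$ if there is none. Then
$$F(x)\le a^p+(\alpha_2-a)\frac{z^p-a^p}z\le\Psi+\alpha_2-1,\qquad\text{where }\Psi=a^p+(1-a)\frac{z^p-a^p}z.$$
We show that $F(x)\le1-\varepsilon-\Omega(\eta)$ in three ranges of $a$.

**Large $a$.** The definition of $q$ gives $(z^p-a^p)/z\le qa^{p-1}$. Hence $F(x)\le a^p+q(\alpha_2-a)a^{p-1}$. At $a=\alpha_2=1$, the derivative of this bound in $a$ is $p-q>0$. So there is a constant $a_1\in(0,1)$ such that, for small $\eta$, the bound is increasing on $[a_1,1]$. For $a\ge a_1$, evaluating it at $e^{-d}$ gives
$$F(x)\le1-(p-q)d+q\delta+O(\eta^2).$$
This suffices by (8).

**Small $a$.** Concavity gives $(1/z)^{1-p}\le1-(1-p)(1-1/z)$. Substituting this into $\Psi$,
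$$1-\Psi\ge a(1-a^p)+(1-a)(1-1/z)(1-p-a^p).$$
Choose a constant $a_0\in(0,a_1)$ with $(1-a_0)(1-p-a_0^p)>\kappa'$. For $a\le a_0$, we have $1-1/z\ge1-e^{-d}$, and so $1-\Psi\ge\eta+\Omega(\eta)$. This suffices, since $\alpha_2-1=\delta+O(\eta^2)$.

**Intermediate $a$.** Let $a\in[a_0,a_1]$, $z\ge1$ and $t=(1-a)/z$. By concavity,
$$\Psi=(1-t)a^p+tz^p\le(1-ta)^p<1.$$
As $z\to\infty$, $\Psi$ tends uniformly to $a^p\le a_1^p<1$. By compactness, $\Psi$ stays below a constant smaller than $1$ throughout this range, which suffices for small $\eta$. ∎
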